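\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}[definition]{Assumption}
\newtheorem{example}[definition]{Example}
\newtheorem{remark}[definition]{Remark}
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{corollary}[definition]{Corollary}

\newcommand{\N}{\mathbb{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\range}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\xad}{x_\alpha^\delta}
\newcommand{\xdag}{x^\dagger}
\newcommand{\yd}{y^\delta}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\title{Sharp convergence rates in $\ell^1$-regularization when the basis is only partly smooth}
\author{Claude}
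\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Convergence rates for $\ell^1$-regularization are available even if the basis elements are too rough to lie in the range of the adjoint operator. We determine how much this lack of smoothness can cost. We assume that the problem is ill-posed of degree $a$, that the basis satisfies an interpolation inequality of order $\theta\in(0,1]$, where $\theta=1$ means a smooth basis, and that the tails of the solution decay like $n^{-s}$. With the discrepancy principle the $\ell^1$-error is then $\cO(\delta^{s/(s+a+1/(2\theta))})$. For every injective compact Hilbert space operator with singular values of order $k^{-a}$ we construct an orthonormal basis which meets the assumptions and for which no parameter choice does better in the worst case. We also find the best rate that any method can guarantee under these assumptions. It is strictly faster if $\theta<1$. Power weights which keep the penalty finite do not close the gap, but a restriction to about $\delta^{-1/(s+a)}$ unknowns does. For the integration operator the loss occurs, along a sequence of noise levels, in a basis mixing Haar and Walsh functions, although it occurs neither in the Haar basis nor in the Walsh basis.
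\end{abstract}

\noindent\textbf{MSC2020 subject classification:} 65J20, 47A52, 42C40

\section{Introduction}\label{s1}

Let $A:\ell^1(\N)\to Y$ be a bounded linear operator into a real Banach space. We want to recover a solution $\xdag$ of the ill-posed equation $Ax=y$ from data $\yd$ with $\|\yd-y\|_Y\le\delta$. If the components of $\xdag$ decay quickly, a common choice is a minimizer $\xad$ of
\begin{equation}\label{eq:tikh}
\frac1p\|Ax-\yd\|_Y^p+\alpha\|x\|_1,\qquad 1\le p<\infty,\quad\alpha>0,
\end{equation}
where $\|\cdot\|_q$ denotes the norm of $\ell^q(\N)$. Usually $A=\tilde AL$, where $\tilde A$ acts on a Hilbert space $\tilde X$ and $Lx=\sum_kx_ku^{(k)}$ is the synthesis operator of an orthonormal basis of $\tilde X$.

Burger, Flemming and Hofmann \cite{BFH13} proved error bounds of the order
\begin{equation}\label{eq:known}
\inf_{n\in\N}\Bigl(\sum_{k>n}|\xdag_k|+\gamma_n\delta\Bigr)
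\end{equation}
for \emph{smooth} bases, which means that all unit sequences $e^{(k)}$ belong to $\range(A^*)$. Flemming and Hegland \cite{FH15} noticed that this condition fails for a bidiagonal operator, and for the integration operator with the Haar basis. They recovered \eqref{eq:known} under a weaker condition, with $\gamma_n=\cO(n^2)$ in the Haar example. Smaller constants $\gamma_n$ and a common framework were given in \cite{FHV15,FHV16}. Flemming and Gerth \cite{FG18} then showed that \eqref{eq:known} holds for every injective weak$^*$-to-weak continuous operator, but their argument gives no bound on $\gamma_n$. Order optimality was established by Hohage and Miller \cite{HM19,MH21} in the case that $\|Ax\|_Y$ is equivalent to a weighted $\ell^2$-norm, which again forces the basis to be smooth.

So smoothness of the basis is not needed for the existence of a rate. In this article we ask whether it is needed for the optimal rate. Assumption~\ref{as:main} below involves a degree of ill-posedness $a>0$ and an order of smoothness $\theta\in(0,1]$ of the basis. The Haar example has $a=1$ and $\theta=\frac12$. Under this assumption, and for solutions with $\sum_{k\ge n}|\xdag_k|\le n^{-s}$, we obtain $\ell^1$-errors of order $\delta^{s/(s+d)}$ with
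\begin{align*}
d&=a+\frac1{2\theta}&&\text{for \eqref{eq:tikh} with the discrepancy principle},\\
d&=a+\frac{s+a}{2(s+a\theta)}&&\text{if only about $\delta^{-1/(s+a)}$ unknowns are kept}.
\end{align*}
Our main result, Theorem~\ref{th:lower}, provides bases for which the first value cannot be lowered by any parameter choice and the second cannot be lowered by any method. The two values agree exactly if $\theta=1$. For each $\theta<1$ there are thus bases in which $\ell^1$-regularization misses the optimal rate by a power of $\delta$, and in which refining the discretization slows down convergence. Sharpness always refers to the worst case under Assumption~\ref{as:main}. Particular bases can do better.

Two further lines of work are related. In finite-dimensional regression with Gaussian noise, Pathak and Ma \cite{PM24} found design matrices for which the Lasso is not minimax optimal, however it is tuned. Our noise is deterministic, the operator is fixed, and the loss is governed by $\theta$. The regularizing effect of discretization is classical \cite{Nat77}, and \cite{BKR16} studies it for $\ell^1$-minimization with a discretized data space. Here it is needed in addition to an optimally weighted penalty.

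\section{Partly smooth bases}\label{s2}

For real $n>0$ let $P_nx$ be the sequence obtained from $x$ by setting all components with index $k>n$ to zero. Put $Q_n:=I-P_n$ and $P_\infty:=I$. For $N\in\N\cup\{\infty\}$ let $X_N:=P_N\ell^1(\N)$.

\begin{assumption}\label{as:main}
There are $a>0$, $\theta\in(0,1]$ and constants $C_1,C_2$ such that
\begin{itemize}
\item[(i)] $\|Ae^{(k)}\|_Y\le C_1k^{-a}$ for all $k\in\N$,
\item[(ii)] $\|P_nx\|_2\le C_2\bigl(n^a\|Ax\|_Y\bigr)^\theta\|x\|_2^{1-\theta}$ for all $n\in\N$ and $x\in\ell^1(\N)$.
\end{itemize}
We write $\nu:=a\theta$.
\end{assumption}

Item (i) makes $A$ compact and weak$^*$-to-weak continuous. Item (ii) implies injectivity, and it extends to all real $n>0$.

\begin{remark}\label{rem:meaning}
For $\theta=1$ item (ii) gives $|x_k|\le C_2k^a\|Ax\|_Y$, so the basis is smooth. The norm equivalence assumed in \cite{MH21}, with weights $k^{-a}$, implies Assumption~\ref{as:main} with $\theta=1$.

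For $\theta<1$ item (ii) follows from a fractional range condition. Let $A=\tilde AL$, let $Y$ be a Hilbert space, and suppose that every unit vector $u$ in the span of $u^{(1)},\dots,u^{(n)}$ has the form $u=(\tilde A^*\tilde A)^{\theta/2}w$ with $\|w\|\le C_2n^\nu$. The interpolation inequality for powers of $\tilde A^*\tilde A$ (cf.~\cite{EHN96}) gives
\[
\la u,Lx\ra\le\|w\|\,\|(\tilde A^*\tilde A)^{\theta/2}Lx\|\le C_2n^\nu\|Ax\|_Y^\theta\|x\|_2^{1-\theta},
\]
and the supremum over $u$ is $\|P_nx\|_2$. Roughly speaking, the operator smooths by $a$ derivatives, whereas the basis has only $\nu$ of them.
\end{remark}

\begin{definition}[solution class and optimal error]
For $s>0$ let
\[
\cM_s:=\{x\in\ell^1(\N):\ \|Q_nx\|_1\le n^{-s}\text{ for all real }n>0\}.
\]
Equivalently, $\sum_{k\ge n}|x_k|\le n^{-s}$ for all $n\in\N$. The \emph{optimal error} on $\cM_s$ is
\[
E(\delta):=\inf_{R}\ \sup\bigl\{\|R(\yd)-\xdag\|_1:\ \xdag\in\cM_s,\ \|\yd-A\xdag\|_Y\le\delta\bigr\},
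\]
where the infimum runs over all mappings $R:Y\to\ell^1(\N)$.
\end{definition}

The data $\yd=0$ cannot distinguish $x$ from $-x$. This gives the standard bound
\begin{equation}\label{eq:modulus}
E(\delta)\ge\|x\|_1\qquad\text{if $x\in\cM_s$ and $\|Ax\|_Y\le\delta$}.
\end{equation}

We treat \eqref{eq:tikh} together with its weighted and discretized variants
\begin{equation}\label{eq:tikhN}
\frac1p\|Ax-\yd\|_Y^p+\alpha\,\Omega_r(x)\to\min_{x\in X_N},\qquad\Omega_r(x):=\sum_{k=1}^\infty k^r|x_k|.
\end{equation}
The case $r=0$, $N=\infty$ is \eqref{eq:tikh}. Minimizers exist by weak$^*$ compactness and are again denoted by $\xad$. For fixed $1<\tau_1\le\tau_2$ the discrepancy principle asks for
\begin{equation}\label{eq:dp}
\tau_1\delta\le\|A\xad-\yd\|_Y\le\tau_2\delta.
\end{equation}
Throughout we assume $0\le r<s$ and $0<\delta\le1$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants which may depend on $A$, $a$, $\theta$, $r$, $s$ and other fixed parameters. They never depend on $\delta$, $\alpha$, $p$, $N$, on indices or on the sequences involved.

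Splitting the indices into the blocks $2^in<k\le2^{i+1}n$ shows that
\begin{equation}\label{eq:tail}
\Omega_r(Q_nx)\le\sum_{i=0}^\infty(2^{i+1}n)^r(2^in)^{-s}\lesssim n^{r-s}\qquad\text{for }x\in\cM_s,\ n>0.
\end{equation}
In particular $\Omega_r$ is finite on $\cM_s$, which is no longer true for $r\ge s$.

We only consider discretizations which resolve the data. Fix $K>0$ with $K^{s+a}\ge C_1\max\{2,(\tau_1-1)^{-1}\}$ and set $N_\delta:=\lceil K\delta^{-1/(s+a)}\rceil$. Item (i) of Assumption~\ref{as:main} yields
\begin{equation}\label{eq:trunc}
\|AQ_Nx\|_Y\le C_1N^{-s-a}\le\min\{\tfrac12,\tau_1-1\}\,\delta\qquad\text{for }x\in\cM_s,\ N\ge N_\delta.
\end{equation}

\section{Convergence rates if the basis is only partly smooth}\label{s3}

The rates will be expressed through
\begin{equation}\label{eq:d}
d(r):=a+\frac{r+a}{2(r+\nu)}=a+\frac12+\frac{a-\nu}{2(r+\nu)},
\end{equation}
which we also evaluate at $r=s$. Note that $d(0)=a+\frac1{2\theta}$. The function $d$ is constant if $\theta=1$ and strictly decreasing if $\theta<1$.

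We start with two estimates for the leading components of a sequence.

\begin{proposition}\label{pro:head}
Let Assumption~\ref{as:main} hold. For each $\varepsilon>0$ there is a constant $C_\varepsilon$ such that
\begin{equation}\label{eq:headA}
n^r\|P_nh\|_1\le\varepsilon\,\Omega_r(h)+C_\varepsilon n^{r+d(r)}\|Ah\|_Y
\end{equation}
for all $n>0$ and all $h$ with $\Omega_r(h)<\infty$. If $N<\infty$ and $h\in X_N$, then also
\begin{equation}\label{eq:headB}
\|P_nh\|_1\lesssim n^{\nu+1/2}N^{a-\nu}\|Ah\|_Y.
\end{equation}
\end{proposition}

\begin{proof}
Let $h\ne0$ and $b:=\sup_{m>0}m^{-\nu}\|P_mh\|_2\in(0,\infty)$. The Cauchy--Schwarz inequality and item (ii) of the assumption give
\begin{equation}\label{eq:b}
\|P_nh\|_1\le n^{\nu+1/2}b\qquad\text{and}\qquad b\le C_2\|Ah\|_Y^\theta\|h\|_2^{1-\theta}.
\end{equation}
If $h\in X_N$, then $\|h\|_2\le N^\nu b$. Hence $b^\theta\le C_2N^{\nu(1-\theta)}\|Ah\|_Y^\theta$. Since $\nu(1-\theta)/\theta=a-\nu$, this proves \eqref{eq:headB}.

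In general we have, for every real $m>0$,
\[
\|h\|_2\le\|P_mh\|_2+\|Q_mh\|_1\le m^\nu b+m^{-r}\Omega_r(h).
\]
The choice $m^{r+\nu}=\Omega_r(h)/b$ leads to $\|h\|_2\le2b^{r/(r+\nu)}\Omega_r(h)^{\nu/(r+\nu)}$. Put $\theta_r:=\frac{r+\nu}{r+a}\in(0,1]$ and observe that $1-\frac{(1-\theta)r}{r+\nu}=\frac{\theta}{\theta_r}$. Inserting the bound for $\|h\|_2$ into \eqref{eq:b} and solving for $b$ we find
\[
b\lesssim\|Ah\|_Y^{\theta_r}\,\Omega_r(h)^{1-\theta_r}.
\]
Because $r+\nu+\frac12=\theta_r(r+d(r))$, it follows that
\[
n^r\|P_nh\|_1\lesssim\bigl(n^{r+d(r)}\|Ah\|_Y\bigr)^{\theta_r}\Omega_r(h)^{1-\theta_r}.
\]
Young's inequality now gives \eqref{eq:headA}.
\end{proof}

We combine the proposition with the inequality
\begin{equation}\label{eq:split}
\Omega_r(x-z)\le\Omega_r(x)-\Omega_r(z)+2\,\Omega_r(P_n(x-z))+2\,\Omega_r(Q_nz)
\end{equation}
for sequences with finite penalty. For $r=0$ this is \cite[Lemma~5.1]{BFH13}. It holds for each component separately by the triangle inequality, and hence for all $r$. The first consequence is a bound on the constants $\gamma_n$ in \eqref{eq:known}.

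\begin{theorem}\label{th:vi}
Let Assumption~\ref{as:main} hold and let $\beta\in(0,1)$. There is a constant $C$ such that for all $x,\xdag\in\ell^1(\N)$ the variational inequality
\begin{equation}\label{eq:vi}
\beta\|x-\xdag\|_1\le\|x\|_1-\|\xdag\|_1+\varphi(\|Ax-A\xdag\|_Y)
\end{equation}
holds with
\[
\varphi(t)=2\inf_{n\in\N}\Bigl(\sum_{k>n}|\xdag_k|+Cn^{a+\frac1{2\theta}}\,t\Bigr).
\]
\end{theorem}

\begin{proof}
Take $r=0$ and $z=\xdag$ in \eqref{eq:split}, and estimate $\|P_n(x-\xdag)\|_1$ by \eqref{eq:headA} with $\varepsilon=\frac{1-\beta}2$.
\end{proof}

For the method \eqref{eq:tikhN} the rate function is
\begin{equation}\label{eq:Phi}
\Phi_r(\delta,N):=\min\Bigl\{\delta^{\frac{s}{s+d(r)}},\ \bigl(\delta N^{a-\nu}\bigr)^{\frac{s}{s+\nu+1/2}}\Bigr\},
\end{equation}
where the second entry is omitted if $N=\infty$. From $\delta N_\delta^{a-\nu}\asymp\delta^{(s+\nu)/(s+a)}$ and $s+d(s)=(s+a)(s+\nu+\frac12)/(s+\nu)$ we obtain
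\begin{equation}\label{eq:second}
\bigl(\delta N^{a-\nu}\bigr)^{\frac{s}{s+\nu+1/2}}\asymp\delta^{\frac{s}{s+d(s)}}\Bigl(\frac{N}{N_\delta}\Bigr)^{\frac{s(a-\nu)}{s+\nu+1/2}}.
\end{equation}
Together with $d(r)\ge d(s)$ this shows that
\begin{equation}\label{eq:Phimin}
\Phi_r(\delta,N)\ge\Phi_r(\delta,N_\delta)\asymp\delta^{\frac{s}{s+d(s)}}\qquad\text{for }N\ge N_\delta.
\end{equation}

\begin{theorem}\label{th:upper}
Let Assumption~\ref{as:main} hold, let $0\le r<s$, $\xdag\in\cM_s$ and $N_\delta\le N\le\infty$. Every minimizer of \eqref{eq:tikhN} which satisfies \eqref{eq:dp} obeys
\[
\|\xad-\xdag\|_1\lesssim\Phi_r(\delta,N).
\]
The same bound holds for every minimizer of $\Omega_r$ on the set $\{x\in X_N:\|Ax-\yd\|_Y\le\tau_1\delta\}$. In particular $E(\delta)\lesssim\delta^{s/(s+d(s))}$.
\end{theorem}

\begin{proof}
Let $x$ be one of these minimizers and put $z:=P_N\xdag$. By \eqref{eq:trunc} we have $\|Az-\yd\|_Y\le\tau_1\delta$. In both cases minimality therefore implies $\Omega_r(x)\le\Omega_r(z)$, and $h:=x-z\in X_N$ satisfies $\|Ah\|_Y\le(\tau_1+\tau_2)\delta$.

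Define $n>0$ by $n^{-s}=\Phi_r(\delta,N)$. If the minimum in \eqref{eq:Phi} is attained by the first entry, then $\delta=n^{-s-d(r)}$ and we apply \eqref{eq:headA} with $\varepsilon=\frac14$. Otherwise $\delta N^{a-\nu}=n^{-s-\nu-1/2}$ and we apply \eqref{eq:headB}. Either way there is a constant $C$ with
\begin{equation}\label{eq:both}
\Omega_r(P_nh)\le n^r\|P_nh\|_1\le\tfrac14\Omega_r(h)+Cn^{r-s}.
\end{equation}
Now \eqref{eq:split} gives
\[
\Omega_r(h)\le2\,\Omega_r(P_nh)+2\,\Omega_r(Q_n\xdag)\le\tfrac12\Omega_r(h)+2Cn^{r-s}+2\,\Omega_r(Q_n\xdag),
\]
and so $\Omega_r(h)\lesssim n^{r-s}$ by \eqref{eq:tail}. Using \eqref{eq:both} once more,
\[
\|h\|_1\le\|P_nh\|_1+n^{-r}\Omega_r(h)\lesssim n^{-s}=\Phi_r(\delta,N).
\]
Further $\|z-\xdag\|_1\le N^{-s}\lesssim\delta^{s/(s+a)}\lesssim\Phi_r(\delta,N)$, by \eqref{eq:Phimin} and $d(s)>a$. This proves the error bound.

For $N=N_\delta$ the constrained problem is finite-dimensional and feasible, so it has a solution. The bound on $E(\delta)$ then follows from \eqref{eq:Phimin}.
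\end{proof}

From now on we use the dyadic \emph{levels}
\[
I_l:=\{k\in\N:\ 2^l<k\le2^{l+1}\},\qquad l=-1,0,1,\dots.
\]

\begin{remark}\label{rem:smooth}
For $\theta=1$ we have $\Phi_r(\delta,N)=\delta^{s/(s+a+1/2)}$, whatever $r$ and $N$ are. For \eqref{eq:tikh} this rate already follows from \cite{FHV15}. If $Y$ is a Hilbert space, then item (i) of Assumption~\ref{as:main} alone implies
\[
E(\delta)\gtrsim\delta^{s/(s+a+1/2)}.
\]
Indeed, by the parallelogram law there is a sequence $h$ with entries $\pm1$ on $I_j$ and zeros elsewhere such that $\|Ah\|_Y^2\le\sum_{k\in I_j}\|Ae^{(k)}\|_Y^2\lesssim2^{j-2aj}$. Apply \eqref{eq:modulus} to $2^{-s}2^{-j(s+1)}h\in\cM_s$, with $2^j$ a suitable multiple of $\delta^{-1/(s+a+1/2)}$.
\end{remark}

\section{Lower bounds and a block bidiagonal counter example}\label{s4}

We now show that Theorems~\ref{th:vi} and~\ref{th:upper} cannot be improved. The reason is that a block of about $2^j$ ones can produce almost the same data as a few large components on much finer levels. If these components have the smaller $\ell^1$-norm, the penalty prefers them. We write $\one_J$ for the indicator sequence of $J\subseteq\N$.

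\begin{definition}[critical level]\label{df:crit}
A level $j\in\N$ is \emph{critical} with constant $C_3$ if there is a set $J\subseteq I_j$ with $|J|\ge2^{j-1}$ and the following property. For every integer $m$ with $0\le m<\frac{j}{2\nu}$ there is $g\in X_{2^{j+m+1}}$, vanishing on $J$, such that
\[
\|g\|_1\le C_3\,2^{j/2+\nu m}\qquad\text{and}\qquad\|A(\one_J+g)\|_Y\le C_3\,2^{j/2+\nu m-a(j+m)}.
\]
\end{definition}

All lower bounds for \eqref{eq:tikhN} will be attained at the single solution $\xdag\in\cM_s$ given by
\begin{equation}\label{eq:xdag}
\xdag_k:=k^{-s}-(k+1)^{-s}\ge s(k+1)^{-s-1},\qquad k\in\N.
\end{equation}

\begin{proposition}\label{pro:crit}
Let Assumption~\ref{as:main} hold, let $0\le r<s$ and $C_3>0$, and let $\xdag$ be given by \eqref{eq:xdag}. There are positive constants $c_*$, $C_*$, $j_*$ such that the following holds for each level $j\ge j_*$ which is critical with constant $C_3$.
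\begin{itemize}
\item[(i)] Suppose that $N\ge\max\{N_\delta,2^{j+1}\}$ and
\begin{equation}\label{eq:deltaj}
\delta\ge C_*\bigl(2^{-j(s+d(r))}+2^{-j(s+\nu+1/2)}N^{\nu-a}\bigr),
\end{equation}
where the second summand is omitted if $N=\infty$. Then there is $z\in X_N$ with
\[
\|Az-A\xdag\|_Y\le\delta\qquad\text{and}\qquad\Omega_r(z)\le\Omega_r(\xdag)-c_*2^{j(r-s)}.
\]
For the data $\yd=Az$ and all $\alpha>0$, $p\ge1$, every minimizer of \eqref{eq:tikhN} satisfies $\|\xad-\xdag\|_1\ge c_*2^{-js}$.
\item[(ii)] If $\delta\ge C_*2^{-j(s+d(s))}$, then $E(\delta)\ge c_*2^{-js}$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) Fix $m_0\in\N$ with $C_32^{r-(r+\nu)m_0}\le\frac14$ and put
\[
m:=\min\Bigl\{\Bigl\lfloor\frac{j}{2(r+\nu)}\Bigr\rfloor-m_0,\ \lfloor\log_2N\rfloor-j-1\Bigr\}.
\]
If $j_*$ is large enough, then $0\le m<\frac j{2\nu}$. Take $J$ and $g$ from Definition~\ref{df:crit}. Then $h:=\one_J+g$ lies in $X_N$, and
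\[
\Omega_r(\one_J)\ge\tfrac12\,2^{j(r+1)},\qquad
\Omega_r(g)\le2^{(j+m+1)r}C_3\,2^{j/2+\nu m}\le\tfrac14\,2^{j(r+1)}.
\]
Set $t:=s\,2^{-(j+2)(s+1)}$ and $z:=P_N\xdag-th$. By \eqref{eq:xdag} we have $t\le\xdag_k$ for $k\in J$. Thus
\begin{equation}\label{eq:gain}
\Omega_r(z)\le\Omega_r(\xdag)-t\,\Omega_r(\one_J)+t\,\Omega_r(g)\le\Omega_r(\xdag)-c_12^{j(r-s)}
\end{equation}
with $c_1:=s\,4^{-s-2}$. The choice of $m$ and \eqref{eq:d} give
\[
t\|Ah\|_Y\lesssim2^{-j(s+a+1/2)}\,2^{-(a-\nu)m}\lesssim2^{-j(s+d(r))}+2^{-j(s+\nu+1/2)}N^{\nu-a}.
\]
If $C_*$ is large enough, then $t\|Ah\|_Y\le\delta/2$, and \eqref{eq:trunc} yields $\|Az-A\xdag\|_Y\le\delta$.

For $\yd=Az$ the element $z$ has zero residual. Hence $\Omega_r(\xad)\le\Omega_r(z)$ for all $\alpha$ and $p$. By \eqref{eq:gain} and \eqref{eq:tail} there is a constant $C$ such that for all $n>0$
\begin{align*}
c_12^{j(r-s)}&\le\Omega_r(\xdag)-\Omega_r(\xad)\le\Omega_r(P_n(\xdag-\xad))+\Omega_r(Q_n\xdag)\\
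&\le n^r\|\xad-\xdag\|_1+Cn^{r-s}.
\end{align*}
Since $r<s$, we can fix $\lambda>0$ with $C\lambda^{r-s}=c_1/2$. The choice $n=\lambda2^j$ gives $\|\xad-\xdag\|_1\ge\frac12c_1\lambda^{-r}2^{-js}$.

(ii) Now take $m:=\lfloor\frac{j}{2(s+\nu)}\rfloor<\frac j{2\nu}$ and the corresponding $h=\one_J+g$. We have $Q_n\one_J=0$ for $n\ge2^{j+1}$ and $Q_ng=0$ for $n\ge2^{j+m+1}$. Therefore
\[
n^s\|Q_nh\|_1\le2^{(j+1)s}2^j+2^{(j+m+1)s}C_3\,2^{j/2+\nu m}\le2^s(1+C_3)\,2^{j(s+1)}
\]
for all $n>0$. So $x:=2^{-s}(1+C_3)^{-1}2^{-j(s+1)}h$ belongs to $\cM_s$. As $g$ vanishes on $J$, we have $\|x\|_1\gtrsim2^{-js}$. Moreover,
\[
\|Ax\|_Y\lesssim2^{-j(s+a+1/2)}\,2^{-(a-\nu)m}\lesssim2^{-j(s+d(s))}.
\]
The assertion follows from \eqref{eq:modulus}.
\end{proof}

It remains to find an operator which satisfies Assumption~\ref{as:main} and has only critical levels. We borrow the telescoping effect from the bidiagonal example in \cite[Section~2]{FH15}. We use infinitely many bidiagonal chains, each of which starts with a flat vector and continues with one unit sequence on each finer level.

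\begin{example}[block bidiagonal operator]\label{ex:B}
Let $a>0$, $\theta\in(0,1]$ and $\nu=a\theta$. For $l\in\N$ let $J_l$ be $I_l$ without its first $l$ elements, so that $|J_l|=2^l-l\ge2^{l-1}$. The sequences
\[
v^{(l,l)}:=|J_l|^{-1/2}\one_{J_l}\qquad\text{and}\qquad v^{(j,l)}:=e^{(2^l+j)},\quad1\le j<l,
\]
are orthonormal in $\ell^2(\N)$, and $v^{(j,l)}$ is supported in $I_l$. On $\ell^2(\N)$ define
\[
Tx:=\sum_{1\le j\le l}\la x,v^{(j,l+1)}\ra\,v^{(j,l)},\qquad[Dx]_k:=k^{-a}x_k,
\]
and set
\[
B:=D(I-2^{-\nu}T)\quad\text{if }\theta<1,\qquad B:=D\quad\text{if }\theta=1.
\]
Since $\|T\|\le1$, the operator $I-2^{-\nu}T$ is boundedly invertible. Hence $B$ is injective and compact, and its $k$-th singular value lies between $(1-2^{-\nu})k^{-a}$ and $2k^{-a}$.
\end{example}

\begin{proposition}\label{pro:B}
The restriction of $B$ to $\ell^1(\N)$, with $Y=\ell^2(\N)$, satisfies Assumption~\ref{as:main}. All levels $j\in\N$ are critical with a common constant.
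\end{proposition}

\begin{proof}
For $\theta=1$ the assumption is immediate, and in Definition~\ref{df:crit} one can take $J=I_j$ and $g=0$. So let $0<\nu<a$.

Denote by $\Pi_l$ the coordinate projection onto $I_l$. Then $\Pi_lT=T\Pi_{l+1}$ for $l\ge-1$. In particular $Te^{(k)}$ is supported on indices larger than $k/4$. This gives $\|Be^{(k)}\|_2\le(1+4^a)k^{-a}$, which is item (i).

For item (ii) let $x\ne0$ and $w:=(I-2^{-\nu}T)x$. From $Bx=Dw$ we get
\[
\|\Pi_iw\|_2\le\min\bigl\{2\|x\|_2,\ 2^{a(i+1)}\|Bx\|_2\bigr\}.
\]
The Neumann series gives $\Pi_lx=\sum_{m\ge0}2^{-\nu m}T^m\Pi_{l+m}w$. Consequently,
\[
\|\Pi_lx\|_2\le2^{\nu l}\sum_{i\in\mathbb Z}2^{-\nu i}\min\bigl\{2\|x\|_2,\ 2^{a(i+1)}\|Bx\|_2\bigr\}\lesssim2^{\nu l}\|Bx\|_2^\theta\|x\|_2^{1-\theta}.
\]
For the last step split the sum where $2^{ai}=\|x\|_2/\|Bx\|_2$. Both parts are bounded by convergent geometric series, because $0<\nu<a$. Summation over all $l\ge-1$ with $2^l<n$ proves item (ii).

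Finally let $j\in\N$ and $m\ge0$, and consider
\[
h:=|J_j|^{1/2}\sum_{i=0}^m2^{\nu i}v^{(j,j+i)}=\one_{J_j}+g.
\]
Here $g\in X_{2^{j+m+1}}$ vanishes on $I_j$, and $\|g\|_1\le2^{j/2}\sum_{i=1}^m2^{\nu i}\lesssim2^{j/2+\nu m}$. Since $Tv^{(j,j)}=0$, telescoping gives
\[
(I-2^{-\nu}T)h=|J_j|^{1/2}\,2^{\nu m}\,v^{(j,j+m)}.
\]
Thus $\|Bh\|_2\le2^{j/2+\nu m-a(j+m)}$.
\end{proof}

For $\theta<1$ the last bound tends to zero as $m\to\infty$, while $h_k=1$ for $k\in J_j$. So these $e^{(k)}$ are not in $\range(B^*)$, and the basis is indeed not smooth.

By a change of basis the example can be realized within any Hilbert space problem of the same degree of ill-posedness. This leads to our main result.

\begin{theorem}\label{th:lower}
Let $a>0$ and $\theta\in(0,1]$. Let $\tilde A:\tilde X\to Y$ be an injective compact operator between real Hilbert spaces with singular values $\sigma_k\asymp k^{-a}$, $k\in\N$. Then $\tilde X$ has an orthonormal basis such that $A=\tilde AL$ satisfies Assumption~\ref{as:main} and has the following property. For all $0\le r<s$ there are $c,\delta_0>0$ such that, for $\xdag$ from \eqref{eq:xdag} and all $0<\delta\le\delta_0$:
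\begin{itemize}
\item[(i)] For each $N$ with $N_\delta\le N\le\infty$ there are data $\yd$ with $\|\yd-A\xdag\|_Y\le\delta$ such that the minimizers of \eqref{eq:tikhN} satisfy
\[
\|\xad-\xdag\|_1\ge c\,\Phi_r(\delta,N)\qquad\text{for all $\alpha>0$ and $p\ge1$}.
\]
\item[(ii)] $E(\delta)\ge c\,\delta^{s/(s+d(s))}$.
\item[(iii)] If \eqref{eq:vi} holds for all $x\in\ell^1(\N)$ with some $\beta\ge0$ and a non-decreasing function $\varphi$, then $\varphi(\delta)\ge c\,\delta^{s/(s+a+1/(2\theta))}$.
\end{itemize}
\end{theorem}

\begin{proof}
The operators $B$ and $\tilde A$ are injective and compact, so their right singular vectors form orthonormal bases. Let $L:\ell^2(\N)\to\tilde X$ be the unitary operator which maps the $k$-th right singular vector of $B$ to that of $\tilde A$, and set $u^{(k)}:=Le^{(k)}$. The singular values are comparable, so $\|\tilde ALx\|_Y\asymp\|Bx\|_2$ for all $x$. Assumption~\ref{as:main} and Definition~\ref{df:crit} involve $A$ only through the norms $\|Ax\|_Y$. Hence Proposition~\ref{pro:B} carries over to $A$.

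For (i) put $n:=\Phi_r(\delta,N)^{-1/s}$ and choose $j$ with $\lambda n\le2^j<2\lambda n$, where $\lambda\ge1$ is a constant. By \eqref{eq:Phi},
\[
2^{-j(s+d(r))}\le\lambda^{-s}\delta\qquad\text{and, if $N<\infty$,}\qquad2^{-j(s+\nu+1/2)}N^{\nu-a}\le\lambda^{-s}\delta.
\]
So \eqref{eq:deltaj} holds once we fix $\lambda$ with $\lambda^s\ge2C_*$. By \eqref{eq:Phi} and \eqref{eq:Phimin},
\[
\delta^{-1/(s+d(r))}\le n\lesssim\delta^{-1/(s+d(s))},
\]
and the right-hand side is $o(N_\delta)$ because $d(s)>a$. For small $\delta$ we therefore have $j\ge j_*$ and $2^{j+1}\le N_\delta$, uniformly in $N$. Proposition~\ref{pro:crit}(i) now gives errors of at least $c_*2^{-js}\gtrsim\Phi_r(\delta,N)$.

For (iii) take the element $z$ obtained in this way for $r=0$ and $N=\infty$. Inserting it into \eqref{eq:vi} gives $\varphi(\delta)\ge\|\xdag\|_1-\|z\|_1\gtrsim\Phi_0(\delta,\infty)$.

For (ii) apply Proposition~\ref{pro:crit}(ii) with the smallest $j$ for which $\delta\ge C_*2^{-j(s+d(s))}$.
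\end{proof}

\begin{corollary}\label{cor:opt}
Let $\theta<1$, let $A$ be as in Theorem~\ref{th:lower}, and let $0\le r<s$. Then $E(\delta)\asymp\delta^{s/(s+d(s))}$ as $\delta\to0$. Consider \eqref{eq:tikhN} with $N=N(\delta)\in[N_\delta,\infty]$.
\begin{itemize}
\item[(i)] If $N(\delta)=\cO(N_\delta)$, then the minimizers satisfying \eqref{eq:dp} have error $\cO(E(\delta))$, uniformly on $\cM_s$.
\item[(ii)] Otherwise no parameter choice $\alpha=\alpha(\delta,\yd)$ has worst-case error $\cO(E(\delta))$ on $\cM_s$.
\end{itemize}
\end{corollary}

\begin{proof}
We have $d(r)>d(s)$ and $a>\nu$. By \eqref{eq:Phi} and \eqref{eq:second}, the quotient $\Phi_r(\delta,N(\delta))/\delta^{s/(s+d(s))}$ therefore stays bounded as $\delta\to0$ if and only if $N(\delta)/N_\delta$ does. Now apply Theorems~\ref{th:upper} and~\ref{th:lower}.
\end{proof}

\begin{remark}
The only property of $\xad$ used in the proof of Proposition~\ref{pro:crit} is $\Omega_r(\xad)\le\Omega_r(z)$. So the bound in Theorem~\ref{th:lower}(i) persists if $\xad$ is thresholded or truncated afterwards. In particular, cutting off at $N_\delta$ after the minimization cannot replace cutting off before it. The bound also holds for unperturbed data $\yd=A\xdag$ if $\alpha$ is chosen by \eqref{eq:dp}, because then $z$ has a smaller residual than $\xad$.
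\end{remark}

\section{Another example: integration operator and Haar--Walsh bases}\label{s5}

The loss also appears in bases built from classical functions. As in \cite[Section~4]{FH15} let $\tilde X=Y=L^2(0,1)$ and
\[
(\tilde Af)(t):=\int_0^tf(\xi)\,\mathrm d\xi.
\]
In this section $\|\cdot\|$ is the norm of $L^2(0,1)$. Let $V_l$ consist of the functions which are constant on the dyadic intervals of length $2^{-l}$, and let $W_l$ be the orthogonal complement of $V_l$ in $V_{l+1}$. We call an orthonormal basis \emph{dyadic} if $u^{(1)}=1$ and if $\{u^{(k)}\}_{k\in I_l}$ spans $W_l$ for each $l\ge0$.

The space $W_l$ has two familiar orthonormal bases. Each \emph{Haar function} of level $l$ is supported in one dyadic interval of length $2^{-l}$ and takes the values $\pm2^{l/2}$ on its two halves. For the second basis let $\rho$ be the $1$-periodic function which equals $-1$ on $(0,\frac12)$ and $1$ on $(\frac12,1)$. The \emph{Walsh functions} of level $l$ are the products $\prod_{i\in\Lambda}\rho(2^it)$, where $\Lambda\subseteq\{0,\dots,l\}$ contains $l$. With this choice of signs they all equal one near $t=1$.

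The \emph{mixed basis} is the dyadic basis which uses Walsh functions on the levels $l\in\{1,2,4,8,\dots\}$ and Haar functions on all other levels. It is a wavelet packet basis in the sense of \cite{CW92}.

\begin{proposition}\label{pro:dyadic}
For every dyadic basis, $A=\tilde AL$ satisfies Assumption~\ref{as:main} with $a=1$ and $\theta=\frac12$.
\end{proposition}

\begin{proof}
A function $u\in W_l$ has mean zero on each dyadic interval $\Delta$ of length $2^{-l}$. So $|\tilde Au|^2\le2^{-l}\int_\Delta u^2$ on $\Delta$, and hence $\|\tilde Au\|\le2^{-l}\|u\|$. Together with $\|\tilde Au^{(1)}\|\le1$ this gives item (i) with $C_1=2$.

It suffices to prove item (ii) for $n=2^j$. Let $f:=Lx$ and $F:=\tilde Af$. On each dyadic interval $\Delta$ of length $1/n$ we have $\max_\Delta F^2\le n\int_\Delta F^2+2\int_\Delta|Ff|$. Since $LP_nx$ is the orthogonal projection of $f$ onto $V_j$,
\[
\|P_nx\|_2^2=n\sum_\Delta\Bigl(\int_\Delta f\Bigr)^2\le4n\sum_\Delta\max_\Delta F^2\le4n^2\|F\|^2+8n\|F\|\,\|f\|.
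\]
If $n\|F\|\le\|f\|$, this is at most $12n\|F\|\,\|f\|$. Otherwise $\|P_nx\|_2^2\le\|f\|^2\le n\|F\|\,\|f\|$.
\end{proof}

Here $d(0)=2$. Thus the rate $\delta^{s/(s+2)}$, which the estimates in \cite{FH15} give for the Haar basis, holds for every dyadic basis. The next theorem shows that it can be improved for the Haar basis itself, but not for dyadic bases in general.

\begin{theorem}\label{th:HW}
Let $s>0$ and let $A=\tilde AL$ with the integration operator $\tilde A$.
\begin{itemize}
\item[(i)] For the Haar basis and for the Walsh basis, the minimizers of \eqref{eq:tikh} satisfying \eqref{eq:dp} have error $\cO(\delta^{s/(s+3/2)})$, uniformly on $\cM_s$. No method has a worst-case error of smaller order.
\item[(ii)] For the mixed basis and $\xdag$ from \eqref{eq:xdag} there are noise levels $\delta\to0$, forming a sequence, and corresponding data $\yd$ such that the minimizers of \eqref{eq:tikh} satisfy
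\[
\|\xad-\xdag\|_1\gtrsim\delta^{\frac{s}{s+2}}\qquad\text{for all $\alpha>0$ and $p\ge1$}.
\]
\item[(iii)] For the mixed basis and $N=N_\delta$, the minimizers of \eqref{eq:tikhN} with $r=0$ which satisfy \eqref{eq:dp} have error $\cO(\delta^\kappa)$, uniformly on $\cM_s$, where
\[
\kappa=\frac{s(2s+1)}{2(s+1)^2}>\frac{s}{s+2}.
\]
Moreover, $\limsup_{\delta\to0}\delta^{-\kappa}E(\delta)>0$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Let $\varepsilon>0$. Choose $\chi\in C_c^\infty(0,1)$ with $\int_0^1\chi=1$ and $\|\chi-1\|\le\varepsilon/3$, and extend it periodically. For $n=2^j$ and $h\in\ell^1(\N)$ put
\[
w:=\sum_{k\le n}(\operatorname{sgn}h_k)\,u^{(k)}\in V_j,\qquad G(t):=w(t)\chi(nt).
\]
Then $G\in C_c^\infty(0,1)$ and $\|G'\|=n\|\chi'\|\,\|w\|\le\|\chi'\|\,n^{3/2}$. The difference $G-w$ is orthogonal to $V_j$. We claim that $|\la G-w,u^{(k)}\ra|\le\varepsilon$ for $k>n$.

In the Haar case $u^{(k)}$ is supported in one dyadic interval $\Delta$ of length $1/n$, and $\sup|w|\le1+\sum_{l=0}^{j-1}2^{l/2}\le3\sqrt n$. Hence $\|G-w\|_{L^2(\Delta)}\le\varepsilon$, which gives the claim. In the Walsh case $u^{(k)}(t)=u^{(k')}(t)\,u^{(k'')}(nt)$ with some $k'\le n$ and a periodically extended Walsh function $u^{(k'')}$. Since $wu^{(k')}\in V_j$, the inner product equals $\la w,u^{(k')}\ra\la\chi-1,u^{(k'')}\ra$, and its modulus is at most $\varepsilon/3$.

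Integration by parts gives $\la G,Lh\ra=-\la G',Ah\ra$. Therefore
\[
\|P_nh\|_1=\la G,Lh\ra-\la G-w,Lh\ra\le\|\chi'\|\,n^{3/2}\|Ah\|+\varepsilon\|h\|_1.
\]
Insert this with $\varepsilon=\frac14$ and $h=\xad-\xdag$ into \eqref{eq:split}. By \eqref{eq:dp} we have $\|\xad\|_1\le\|\xdag\|_1$ and $\|Ah\|\lesssim\delta$, so $\|h\|_1\lesssim n^{-s}+n^{3/2}\delta$. The choice $n\asymp\delta^{-1/(s+3/2)}$ gives the rate. Its optimality follows from Remark~\ref{rem:smooth}.

(ii) We show that the levels $j\in\{2,4,8,\dots\}$ are critical, with $J=I_j$ and a common constant. Since $\nu=\frac12$, we have to consider $0\le m<j$. Put $q:=j+m+1\le2j$. Let $f\in V_q$ equal $2^q$ on $(1-2^{-q},1)$ and zero elsewhere, and let $h\in X_{2^q}$ be its coefficient sequence.

For $k\le2^q$ the coefficient $h_k$ is the value of $u^{(k)}$ near $t=1$. So on each Walsh level $l<q$ all coefficients equal one. On each Haar level $l<q$ exactly one coefficient is nonzero, and its modulus is $2^{l/2}$. Apart from $j$, all Walsh levels below $q$ are at most $j/2$. Thus $g:=h-\one_{I_j}$ vanishes on $I_j$ and satisfies
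\[
\|g\|_1\le1+\sum_{l=0}^{j/2}2^l+\sum_{l=0}^{j+m}2^{l/2}\lesssim2^{j/2+m/2}.
\]
The function $\tilde Af$ is bounded by one and vanishes outside $(1-2^{-q},1)$. Hence
\[
\|Ah\|\le2^{-q/2}\le2^{j/2+m/2-(j+m)},
\]
as required in Definition~\ref{df:crit}. Now apply Proposition~\ref{pro:crit}(i) with $r=0$, $N=\infty$ and $\delta=C_*2^{-j(s+2)}$.

(iii) We have $d(s)=1+\frac{s+1}{2s+1}<2$ and $\frac s{s+d(s)}=\kappa$. The upper bound follows from Theorem~\ref{th:upper} and \eqref{eq:Phimin}. The lower bound follows from Proposition~\ref{pro:crit}(ii), applied at the critical levels found in part (ii).
\end{proof}

For $s=1$ the three exponents in the theorem are $\frac25$, $\frac13$ and $\frac38$. The three bases generate the same spaces $V_l$. So approximation properties and inverse inequalities of these spaces cannot decide whether $\ell^1$-regularization is order optimal.

\section{Conclusions}

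Under Assumption~\ref{as:main} we have determined the worst-case rate on $\cM_s$ of $\ell^1$-regularization, for all power weights $0\le r<s$ and all discretization levels $N\ge N_\delta$, together with the best rate of any method. For $\theta=1$ these rates coincide. For $\theta<1$ the undiscretized method can lose a power of the noise level. The loss lies in the minimizers themselves, so no refinement of the conditions in \cite{FH15,FHV16,FG18} can remove it. It disappears if the number of unknowns is of the order $\delta^{-1/(s+a)}$.

This choice does not depend on $\theta$ in its order, but it requires $s$ and $a$. We have not studied a posteriori choices of $N$, weights with $r\ge s$, or the nonlinear approximation classes of \cite{MH21}.

\end{document}
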